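# An Adaptive Perturbation Exchange Algorithm for Convex Semi-Infinite Programming with Iteration Bounds Independent of the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perturbation exchange algorithm of Gao, Yiu and Wu reduces the constraint violation of a convex semi-infinite program to $\eta$ in finitely many iterations, but their theorem does not say how many. We replace its fixed quadratic perturbation by one built from the retained constraints. Each iteration searches once for an arbitrary $\eta$-violated index, solves at most two finite convex programs exactly, and drops every index whose multiplier is zero. For feasible problems with continuous convex data on compact sets, termination and convergence need no strict convexity, differentiability or Slater point. Apart from one logarithmic term for the objective, the number of iterations is bounded through the way the constraints $g(x,s)\le0$ depend on the index $s\in\mathbb R^p$. It is $O(d\log(d/\eta))$ if the differences $g(x,\cdot)-g(y,\cdot)$ are bounded and lie in a space of dimension $d$. It is $O(\log^{p+1}(1/\eta))$ if they are uniformly analytic, and $O(\eta^{-p/r})$ if they are bounded in $C^r$. These bounds hold for nonlinear constraints and any number of variables, and the algorithm need not know which case applies. Among methods that learn the constraints through such searches, the last bound is optimal up to a constant. The first is optimal for deterministic methods when $\eta$ is polynomially small in $d$.

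**Key words:** *convex semi-infinite programming, perturbation exchange algorithm, iteration complexity, sparse beamformer design*

**Mathematics Subject Classification:** *90C34, 90C25, 90C60, 65K05*

## 1 Introduction

A convex semi-infinite program has $n$ variables and one convex constraint $g(x,s)\le0$ for each $s$ in an index set $\Omega\subset\mathbb R^p$. In engineering design $n$ is often large, while $p$ is small and $g$ is very smooth in $s$. Discretization methods make limited use of this. A uniform grid needs about $\eta^{-p}$ points to keep the violation below $\eta$ for Lipschitz data, and about $\eta^{-p/2}$ points for twice differentiable data [16]. Further smoothness does not improve this order. Exchange methods instead search for violated indices and add them one at a time [3]. Each search is a global optimization over $\Omega$, so the number of searches is the usual measure of their cost.

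Zhang, Wu and López [18] proved finite termination of an exchange method that accepts any $\eta$-violated index and drops the indices with zero multiplier, when the objective is strictly convex. Gao, Yiu and Wu [7] treat general convex objectives by adding the perturbation $\epsilon\|x\|^2$. Their main result [7, Theorem 3.2] assumes differentiability and the Slater condition. It shows that the accumulation points of the outputs are optimal as $\eta\to0$, and it bounds the error in the objective value. It gives no bound on the number of iterations. Related regularized methods appear in [11] and, more recently, in [2].

The global iteration bounds known to us for adaptive methods rest on the geometry of the $x$-space. For a $\mu$-strongly convex objective, linear constraints, a Slater point and nearly maximal violations, Oustry and Cerulli [12] obtain $O(1/(\mu\eta))$ iterations. This becomes $O(\eta^{-2})$ for a perturbation of size $\mu\approx\eta$, which is also the order of the subgradient method [10]. Centre-based cutting plane methods need $O(n\log(n/\eta))$ searches [10, 17]. Gladin [8] replaces $n$ by the number of directions discovered during the run, and [6] gives bounds in terms of the feasible set and the set of subgradients. A quadratic rate is available for a modified discretization method, but it is local [15]. For nonlinear constraints, smoothness in $s$ does not confine the subgradients to a small subspace, so the global bounds above do not benefit from it. Interpolating the constraints in $s$ does not settle the matter either. High-order interpolation has weights of both signs, and the interpolated problem is again semi-infinite.

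In this paper we change the perturbation so that the exchange process itself benefits from regularity in $s$. We keep the search rule and the dropping rule of [7]. The term $\|x\|^2$ is replaced by a sum of squared hinge functions of the retained constraints, each with a scale fixed when its index is added. For feasible problems with continuous convex data on compact sets, we recover the convergence conclusions of [7] under weaker assumptions. We also prove that, up to one logarithmic term for the objective, the number of searches is

$$O\big(d\log(d/\eta)\big),\qquad O\big(\log^{p+1}(1/\eta)\big),\qquad O\big(\eta^{-p/r}\big),$$

according as the differences $g(x,\cdot)-g(y,\cdot)$ are bounded and span a space of dimension $d$, are uniformly analytic, or are bounded in $C^r$. The constants involve neither $n$ nor a Lipschitz constant in $x$. The third bound improves the order of a grid for every $r\ge3$. To our knowledge, no such bounds were known for a method that uses only searches and finite convex programs. As in [7], the finite programs are assumed to be solved exactly. The change of algorithm is necessary, since the bounds fail for the method of [7] (Remark 3.4).

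Several ingredients are borrowed. Squared hinge terms are those of the augmented Lagrangian [13], and the objective is handled as in Huard's method of centres [9]. Atkinson and Vaidya [1] bound the number of retained linear cuts by the growth of a determinant and measure progress with a barrier. Our proof follows that plan. The chains of Section 3 are a multi-scale variant of the sequences that define the eluder dimension of Russo and Van Roy [14].

Section 2 describes the algorithm. Section 3 proves convergence and the iteration bounds, and Section 4 gives lower bounds. Section 5 applies the results to the sparse beamformer design problem of [7].

## 2 Adaptive Perturbation Exchange Algorithm

We consider the problem

$$\begin{cases}\min\limits_{x\in X} & f(x)\\ \ \text{s.t.} & g(x,s)\le0\ \text{ for all } s\in\Omega\end{cases}\tag{P}$$

under the following assumptions:

(i) $X\subset\mathbb R^n$ is compact and convex, and $\Omega\subset\mathbb R^p$ is compact;

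(ii) $f$ is continuous and convex on $X$, $g$ is continuous on $X\times\Omega$, and each $g(\cdot,s)$ is convex;

(iii) (P) is feasible.

Let $v^*$ be the optimal value. The setting of [7], with $g$ jointly continuous, is covered by taking for $X$ the bounded level set $\mathcal L^0_{\bar a}$ used there, which contains all optimal solutions.

A point $x\in X$ is *$\eta$-feasible* if $g(x,s)\le\eta$ for all $s\in\Omega$. A *search* at $x$ returns some $s\in\Omega$ with $g(x,s)>\eta$, or reports that $x$ is $\eta$-feasible. Nothing is assumed about which violated index it returns.

An index is labelled by the iteration $i$ at which it is found, and it receives a scale $\kappa_i>0$. The same index may occur under several labels. For a finite set $J$ of labels, the value of the usual relaxation is

$$v(J)=\min\{f(x):x\in X,\ g(x,s_i)\le0\text{ for all }i\in J\}\le v^*.$$

At iteration $k$ the algorithm holds a reference set $I_k$ of labels and a level $U_k$. With $t_+=\max\{t,0\}$, define

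$$\varphi_i(x)=\Big(1+\frac{g(x,s_i)-\eta}{\kappa_i}\Big)_+,\qquad \Phi_k(x)=\sum_{i\in I_k}\varphi_i(x)^2,\qquad \Psi_k(x)=\Phi_k(x)-\tfrac14\ln\big(U_k-f(x)\big).$$

Throughout, $-\ln t=+\infty$ for $t\le0$.

Fix tolerances $\eta,\delta>0$ and any number $U_0>v^*+\delta$, for example $U_0=\max_Xf+2\delta$. The **adaptive perturbation exchange algorithm (APEA)** is as follows.

**Step 0.** Let $x^0$ minimize $f$ over $X$. Set $I_0=\emptyset$ and $k=0$.

**Step 1.** Search at $x^k$.

- (a) If an index $s_k$ with $g(x^k,s_k)>\eta$ is returned, put $J_k=I_k\cup\{k\}$ and $U_{k+1}=U_k$.
- (b) Otherwise record $x^*_\eta:=x^k$, and put $J_k=I_k$ and $U_{k+1}=f(x^k)$.

**Step 2.** If $U_{k+1}\le v(J_k)+\delta$, stop and output the last recorded point $x^*_\eta$.

**Step 3.** In case (a), choose

$$x^{k+1}\in\arg\min_{x\in X}\Big\{\Psi_k(x)-\tfrac12\ln\big(\eta-g(x,s_k)\big)\Big\},\qquad \kappa_k=2\big(\eta-g(x^{k+1},s_k)\big).$$

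In case (b), choose

$$x^{k+1}\in\arg\min_{x\in X}\Big\{\Phi_k(x)-\tfrac14\ln\big(U_{k+1}-f(x)\big)\Big\}.$$

**Step 4.** Put $I_{k+1}=\{i\in J_k:\varphi_i(x^{k+1})>0\}$. Set $k=k+1$ and return to Step 1.

**Remark 2.1.** If the algorithm does not stop in Step 2, there is a point $y^k\in X$ with

$$f(y^k)<U_{k+1}-\delta,\qquad g(y^k,s_i)\le0\quad\text{for all }i\in J_k.\tag{2.1}$$

The function minimized in Step 3 is convex, lower semicontinuous on $X$ and finite at $y^k$. Hence $x^{k+1}$ exists and $f(x^{k+1})<U_{k+1}$. In case (a) we have $\kappa_k>0$ and

$$\varphi_k(x^{k+1})=\tfrac12.\tag{2.2}$$

If the algorithm stops, then $U_{k+1}\le v^*+\delta<U_0$. So a point has been recorded, and

$$x^*_\eta\text{ is }\eta\text{-feasible},\qquad f(x^*_\eta)=U_{k+1}\le v^*+\delta.\tag{2.3}$$

Put $\epsilon_k=4(U_k-f(x^k))>0$. The next lemma shows that $x^k$ minimizes the perturbed objective $f+\epsilon_k\Phi_k$. It also shows that $x^k$ minimizes the Lagrangian with multipliers $2\epsilon_k\varphi_i(x^k)/\kappa_i$. Thus Step 4 removes exactly the indices whose multiplier is zero.

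**Lemma 2.2.** *Whenever $x^k$ is defined, we have for all $y\in X$*

$$\frac{f(y)-f(x^k)}{\epsilon_k}+\sum_{i\in I_k}\frac{2\varphi_i(x^k)}{\kappa_i}\big(g(y,s_i)-g(x^k,s_i)\big)\ge0.\tag{2.4}$$

*The point $x^k$ minimizes both $f+\epsilon_k\Phi_k$ and $\Psi_k$ over $X$. Whenever $x^{k+1}$ is defined,*

$$\Psi_{k+1}(x^{k+1})\ge\Psi_k(x^k)+\tfrac14.\tag{2.5}$$

*Proof.* Suppose that $x$ minimizes $\sum_j\theta_j(h_j(\cdot))$ over $X$. Here each $h_j$ is convex, and each $\theta_j$ is nondecreasing, and finite and differentiable near $h_j(x)$. For $y\in X$ and small $t>0$, convexity gives

$$\sum_j\theta_j(h_j(x))\le\sum_j\theta_j\big(h_j(x+t(y-x))\big)\le\sum_j\theta_j\big(h_j(x)+t(h_j(y)-h_j(x))\big).$$

Differentiating at $t=0$, we get $\sum_j\theta_j'(h_j(x))(h_j(y)-h_j(x))\ge0$.

For $k=0$, (2.4) holds by Step 0. To obtain it at $k+1$, apply the preceding inequality to the problem of Step 3. In case (a), the coefficient of the new constraint is

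$$\frac1{2(\eta-g(x^{k+1},s_k))}=\frac1{\kappa_k}=\frac{2\varphi_k(x^{k+1})}{\kappa_k}.$$

The labels removed in Step 4 have coefficient zero. This proves (2.4).

The function $t\mapsto t_+^2$ is convex with derivative $2t_+$. Hence (2.4) implies

$$\Phi_k(y)-\Phi_k(x^k)\ge\frac{f(x^k)-f(y)}{\epsilon_k}\qquad\text{for all }y\in X,\tag{2.6}$$

so $x^k$ minimizes $f+\epsilon_k\Phi_k$. If $f(y)<U_k$, put $z=(U_k-f(y))/(U_k-f(x^k))$. Then (2.6) gives $\Psi_k(y)-\Psi_k(x^k)\ge\frac14(z-1-\ln z)\ge0$.

In case (a), (2.2) gives $\Psi_{k+1}(x^{k+1})=\Psi_k(x^{k+1})+\frac14$, and (2.5) follows. In case (b), put $z=(f(x^k)-f(x^{k+1}))/(U_k-f(x^k))>0$. By (2.6),

$$\Psi_{k+1}(x^{k+1})-\Psi_k(x^k)=\Phi_k(x^{k+1})-\Phi_k(x^k)-\tfrac14\ln z\ge\tfrac14(z-\ln z)\ge\tfrac14.\qquad\square$$

## 3 Convergence

The analysis uses the following family of functions on $\Omega$:

$$\mathcal G=\big\{\theta\,\big(g(x,\cdot)-g(y,\cdot)\big):x,y\in X,\ 0\le\theta\le2\big\}.$$

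A term of $g$ that depends only on $s$ does not affect $\mathcal G$.

A sequence $(s_j,u_j)_{j=1}^m$, with $s_j\in\Omega$ and $u_j\in\mathcal G$, is called an *$\eta$-chain* if

$$u_j(s_j)>\eta\quad\text{and}\quad\sum_{i<j}\Big(\frac{u_j(s_i)}{u_i(s_i)}\Big)^2\le1\qquad\text{for }j=1,\dots,m.\tag{3.1}$$

Every subsequence of an $\eta$-chain is an $\eta$-chain. Let $m(\eta)$ be the supremum of the lengths of all $\eta$-chains. Let $N$ be the number of searches made by (APEA), and put

$$\Lambda=\ln\frac{U_0-\min_Xf}{\delta}>0.$$

**Theorem 3.1.** *Under* (i)–(iii), *whichever violated indices the searches return,*

$$N\le1+\Lambda+4\,m(\eta).$$

*Proof.* We first show that each reference set carries a chain. Suppose that case (a) occurs at iteration $j$ and that $x^{j+1}$ is defined. Put

$$w=g(x^j,\cdot)-g(x^{j+1},\cdot),\qquad t=w(s_j)/\kappa_j.$$

Since $g(x^j,s_j)>\eta$ and $g(x^{j+1},s_j)=\eta-\kappa_j/2$, we have $t>\frac12$.

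Write (2.4) for $k=j$ with $y=x^{j+1}$, and for $k=j+1$ with $y=x^j$. In the second inequality the sum may be extended to $I_j\cup\{j\}$, because the added terms vanish. Adding the two inequalities and using (2.2), we obtain

$$\big(f(x^j)-f(x^{j+1})\big)\Big(\frac1{\epsilon_j}-\frac1{\epsilon_{j+1}}\Big)+2\sum_{i\in I_j}\big(\varphi_i(x^j)-\varphi_i(x^{j+1})\big)\frac{w(s_i)}{\kappa_i}\le t.$$

The first term is nonnegative because $U_{j+1}=U_j$. Every term of the sum is nonnegative because the positive part is a nondecreasing function. If $i\in I_j\cap I_{j+1}$, then $\varphi_i$ is positive at both points, and the term equals $(w(s_i)/\kappa_i)^2$. Therefore $u_j:=w/t$ belongs to $\mathcal G$ and satisfies

$$u_j(s_j)=\kappa_j,\qquad\sum_{i\in I_j\cap I_{j+1}}\Big(\frac{u_j(s_i)}{\kappa_i}\Big)^2\le\frac1{2t}\le1.\tag{3.2}$$

A label that has been dropped never returns. So if $i<j$ both belong to some $I_k$, then $i\in I_j\cap I_{j+1}$. By (3.2), the pairs $(s_j,u_j)$ with $j\in I_k$ and $\kappa_j>\eta$, taken in increasing order of $j$, form an $\eta$-chain. Hence

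$$\#\{i\in I_k:\kappa_i>\eta\}\le m(\eta).\tag{3.3}$$

Now suppose that the algorithm does not stop at iteration $k$, and take $y^k$ as in (2.1). For $i\in I_{k+1}$ we have $\varphi_i(y^k)\le(1-\eta/\kappa_i)_+$. This is zero if $\kappa_i\le\eta$, and less than one otherwise. By Lemma 2.2 and (3.3),

$$\frac{k+1}4-\frac14\ln\big(U_0-f(x^0)\big)\le\Psi_{k+1}(x^{k+1})\le\Psi_{k+1}(y^k)\le m(\eta)-\frac14\ln\delta.$$

Thus $k+1\le\Lambda+4m(\eta)$. Counting the last iteration as well gives the result. $\square$

To estimate $m(\eta)$, we use a determinant argument of the kind found in [1, 14], allowing for an approximation error.

**Lemma 3.2.** *Let $d\ge1$, $0<\eta\le\Gamma$ and $M=14d\ln(11d\,\Gamma^2/\eta^2)$. Let $(s_j,u_j)_{j=1}^m$ be an $\eta$-chain, and let $V$ be a real linear space of functions on $S=\{s_1,\dots,s_m\}$ with $\dim V\le d$. Suppose that for each $j$ there is $v_j\in V$ such that*

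$$|u_j|\le\Gamma\quad\text{and}\quad|u_j-v_j|\le\frac{\eta}{4\sqrt{M+1}}\qquad\text{on }S.$$

*Then $m\le M$.*

*Proof.* Suppose not. After shortening the chain and restricting $V$ to the remaining points, we may assume $m=\lfloor M\rfloor+1$. The errors are then at most $\eta/(4\sqrt m)$. Put $\kappa_j=u_j(s_j)$, and define positive definite quadratic forms on $V$ by

$$H_j(v)=\frac1{m\Gamma^2}\sum_{i=1}^mv(s_i)^2+\sum_{i\le j}\frac{v(s_i)^2}{\kappa_i^2},\qquad j=0,\dots,m.$$

We have $v_j(s_j)\ge\frac34\kappa_j$. By (3.1) and the triangle inequality, each of the two parts of $H_{j-1}(v_j)$ is at most $(5/4)^2$. The determinant formula for a rank-one update gives

$$\frac{\det H_j}{\det H_{j-1}}=1+\max_{v\ne0}\frac{v(s_j)^2}{\kappa_j^2H_{j-1}(v)}\ge1+\frac{9/16}{25/8}=1.18>e^{1/7}.$$

Since $\kappa_i>\eta$, we also have $H_m\le(1+m\Gamma^2/\eta^2)H_0\le2m(\Gamma/\eta)^2H_0$. Using $\ln z\le z-1$ with $z=m/(14d)$, we get

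$$\frac m7\le d\ln\frac{2m\Gamma^2}{\eta^2}\le\frac m{14}+d\ln\frac{28d\,\Gamma^2}{e\,\eta^2}.$$

As $28/e<11$, this gives $m\le M$, a contradiction. $\square$

We can now state the main result. Parts (1) and (2) correspond to [7, Theorem 3.2] and follow from (2.3) by standard arguments. Parts (3)–(5) are the new estimates.

**Theorem 3.3.** *Assume* (i)–(iii). *For all $\eta,\delta>0$, the algorithm (APEA) terminates, whichever violated indices the searches return. Its output has the following properties.*

(1) *As $(\eta,\delta)\to(0,0)$, every accumulation point of the outputs $x^*_\eta$ is an optimal solution of* (P), *and $f(x^*_\eta)\to v^*$.*

(2) *If $\hat x\in X$ and $\rho:=-\max_{s\in\Omega}g(\hat x,s)>0$, then*

$$-\frac\eta\rho\big(f(\hat x)-v^*\big)\le f(x^*_\eta)-v^*\le\delta.$$

*Moreover, let $0<\eta\le\Gamma$.*

(3) *If $\mathcal G$ lies in a linear space of dimension $d\ge1$ and $|u|\le\Gamma$ for all $u\in\mathcal G$, then*

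$$N\le1+\Lambda+56\,d\ln\big(11d\,\Gamma^2/\eta^2\big).$$

(4) *If every $u\in\mathcal G$ extends holomorphically to $\{z\in\mathbb C^p:\operatorname{dist}_\infty(z,\Omega)<\tau\}$, with $|u|\le\Gamma$ there, then*

$$N\le1+\Lambda+C(\Omega,\tau)\ln^{p+1}(2\Gamma/\eta).$$

(5) *Let $r\ge1$ be an integer and $\Omega\subset[0,1]^p$. If every $u\in\mathcal G$ extends to a $C^r$ function on $[0,1]^p$ whose partial derivatives of orders $0,\dots,r$ are bounded by $\Gamma$, then*

$$N\le1+\Lambda+C(p,r)\,(\Gamma/\eta)^{p/r}.$$

*Proof.* By (i) and (ii), $\mathcal G$ is equicontinuous and bounded by some constant, which we may take to be at least $\eta$. Let $M$ be the number given by Lemma 3.2 for this constant and $d=1$. Split $\Omega$ into finitely many parts on which every $u\in\mathcal G$ oscillates by at most $\eta/(4\sqrt{M+1})$. Apply the lemma on each part, with $V$ the constant functions. This shows that $m(\eta)<\infty$, so the algorithm terminates by Theorem 3.1.

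By (2.3) and continuity, an accumulation point of the outputs is feasible and has objective value at most $v^*$. It is therefore optimal. Since $X$ is compact, (1) follows.

If $x\in X$ is $\eta$-feasible, then $(\rho x+\eta\hat x)/(\rho+\eta)$ is feasible. Hence $(\rho+\eta)v^*\le\rho f(x)+\eta f(\hat x)$. Together with (2.3), this proves (2).

Part (3) follows from Theorem 3.1 and Lemma 3.2 with $v_j=u_j$.

Next we prove (4). Cover $\Omega$ by finitely many cubes of half-side $\tau/2$ with centres in $\Omega$. Their number depends only on $\Omega$ and $\tau$. By Cauchy's estimates, the Taylor coefficient of $u\in\mathcal G$ with multi-index $\beta$, at the centre of such a cube, has modulus at most $\Gamma\tau^{-|\beta|}$. Keep the terms of degree less than $q$ in each variable and take the real part. At the points of $\Omega$ in the cube, the error is at most

$$\Gamma\sum_{\max_i\beta_i\ge q}2^{-|\beta|}\le p\,2^p\,2^{-q}\,\Gamma.$$

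Choose $q=\lceil C_1\ln(2\Gamma/\eta)\rceil$ with $C_1\ge3$, and put $d=q^p$. Then $2^{-q}\Gamma\le2^{-q/2}\eta$, and the number $M$ of Lemma 3.2 is at most $C(p)q^{p+1}$. If $C_1$ is large enough in terms of $p$, the error is at most $\eta/(4\sqrt{M+1})$. So a chain has at most $M$ terms in each cube, and (4) follows from Theorem 3.1.

Finally we prove (5). We may rescale so that $\Gamma=1$. The letters $C$ and $C_0$ denote constants that depend only on $p$ and $r$. On a cube of side $t$ in $[0,1]^p$, each $u\in\mathcal G$ differs by at most $C_0t^r$ from a polynomial of degree less than $r$. These polynomials form a space of dimension at most $r^p$.

Split an $\eta$-chain into subchains on which $\kappa<u_j(s_j)\le2\kappa$, where $\kappa\in\{\eta,2\eta,4\eta,\dots\}$ and $\kappa<1$. It suffices to show that each subchain has at most $C\kappa^{-p/r}$ terms, since these bounds form a geometric series. Fix one subchain. It is a $\kappa$-chain, and (3.1) gives

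$$|u_j(s_i)|\le2\kappa\qquad\text{for }i\le j.\tag{3.4}$$

Let $h$ be the power of $1/2$ with $h^r\le\kappa<(2h)^r$. Partition $[0,1]^p$ into dyadic cubes of side $h$, which we call cells. Let $Q_j$ be the cell containing $s_j$. Say that the term $j$ has *type* $a\in\{0,1,2,\dots\}$ if

$$2^a\kappa<\sup_{Q_j}|u_j|\le2^{a+1}\kappa.$$

Every term has a type, and only types with $2^a\kappa<1$ occur.

*Claim 1. A cell contains at most $C(1+a)^{1+p/2}$ terms of type $a$.*

Use Lemma 3.2 with $d=r^p$, and with $(\kappa,2^{a+1}\kappa)$ in place of $(\eta,\Gamma)$. Then $M\le C(1+a)$. Divide the cell into $q^p$ equal cubes, where $q=\lceil4C_0\sqrt{M+1}\rceil$. On each of them the error of polynomial approximation is at most $C_0(h/q)^r\le\kappa/(4\sqrt{M+1})$. So the cell contains at most $q^pM$ terms of type $a$, which proves the claim.

*Claim 2. At most $C\,2^{-a/(2r^2)}h^{-p}$ cells contain a term of type $a$.*

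We may assume $2^{a/2}\ge2C_0$, since otherwise the claim holds for a large enough $C$. Put $l=\lfloor a/(2r)\rfloor$. Then $(2^lh)^r\le2^{a/2}\kappa<1$, so $[0,1]^p$ is partitioned into dyadic cubes of side $2^lh$. Let $D$ be one of them that contains a term of type $a$, and let $j$ be the *last* such term in $D$.

Choose a polynomial $P$ of degree less than $r$ with $|u_j-P|\le C_02^{a/2}\kappa$ on $D$. Write $\|P\|=\sup_D|P|$. Since $j$ has type $a$, we have $\|P\|\ge2^{a-1}\kappa$. For every term $i$ of type $a$ in $D$, (3.4) gives

$$|P(s_i)|\le2\kappa+C_02^{a/2}\kappa\le C\,2^{-a/2}\|P\|.$$

By equivalence of norms on polynomials of bounded degree, $\|\nabla P\|\le C\|P\|/(2^lh)$ on $D$. Hence, on the whole cell $Q_i$,

$$|P|\le C\big(2^{-a/2}+2^{-l}\big)\|P\|\le C\,2^{-a/(2r)}\|P\|.$$

Let $E$ be the union of these cells. We use the Brudnyi–Ganzburg inequality [5]. It states that, for a convex body $D\subset\mathbb R^p$, a subset $E\subset D$ of positive measure and a polynomial $P$ of degree at most $r$,

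$$\sup_D|P|\le\big(4p\,|D|/|E|\big)^r\sup_E|P|.$$

This gives $|E|\le C\,2^{-a/(2r^2)}|D|$. Summing over $D$ proves the claim.

By the two claims, the subchain has at most

$$Ch^{-p}\sum_{a\ge0}(1+a)^{1+p/2}\,2^{-a/(2r^2)}\le C\kappa^{-p/r}$$

terms. Theorem 3.1 now gives (5). $\square$

**Remark 3.4.** (1) The algorithm uses none of $d$, $\tau$, $r$ or $\Gamma$. A single run therefore satisfies every bound whose hypothesis holds.

(2) Let $g(x,s)=\|A(s)x-b(s)\|^2-c(s)$, where $A$ and $b$ are polynomials of degree at most $q$ in $s$, and $c$ is continuous. Then part (3) applies with $d=\binom{2q+p}{p}$, whatever the size of $A$. The gradients in $x$ may nevertheless span all of $\mathbb R^n$. For any constraints that are affine in $x$, part (3) applies with $d=n$ and recovers the order of Vaidya's method [17].

(3) The algorithm of [7] does not satisfy these bounds. Take $f(x)=x$, $g(x,s)=s-x$, $\Omega=[0,1]$ and the initial reference set $\{0\}$. If the search returns $s=x^k+2\eta$ whenever this lies in $\Omega$, its iterates are $x^k=2k\eta$ for every $\epsilon>0$. It thus needs at least $\lfloor1/(2\eta)\rfloor$ searches. Here $\mathcal G$ consists of constants, so (APEA) with $X=[0,2]$ and $\delta=\eta$ needs $O(\log(1/\eta))$ searches.

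(4) The family $\mathcal G$ does not depend on $f$. The perturbed objective $f+\epsilon\|x\|^2$ of [7] can therefore be used in (APEA), with a change only in $\Lambda$. Let $x^\dagger$ be the least-norm solution of (P). If a Slater point $\hat x$ exists, (2.3) and the proof of part (2) give

$$\|x^*_\eta\|^2\le\|x^\dagger\|^2+\frac{\delta+\eta(f(\hat x)-v^*)/\rho}{\epsilon}.$$

By the usual Tikhonov argument, the whole family of outputs then converges to $x^\dagger$ when $\epsilon\to0$ and $(\eta+\delta)/\epsilon\to0$.

## 4 Lower Bounds

In this section a *method* knows $X$, $f$, $\eta$ and the class of problems, and it learns about the constraints only through searches. A search returns an index $s$ together with the entire function $g(\cdot,s)$. The method may do any amount of computation between searches, and it must output an $\eta$-feasible point. The proofs adapt standard arguments from oracle complexity [4, 10].

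**Theorem 4.1.** (1) *Let $d\ge1$ and $0<\eta\le\Gamma$. On the class of Theorem 3.3* (3), *every deterministic method needs at least $d\log_4(\Gamma/(8\eta))$ searches for some problem and some choice of the violated indices.*

(2) *For all integers $p,r\ge1$ there is $c>0$ with the following property. Let $0<\eta\le c\,\Gamma$. On the class of Theorem 3.3* (5), *with $n$ unrestricted, every randomized method that succeeds with probability at least $1/2$ on each problem needs at least $c\,(\Gamma/\eta)^{p/r}$ searches in the worst case. This holds even if each search returns a most violated index.*

*Proof.* In both parts $f=0$.

For (1), take $X=[0,1]^d$ and $\gamma=\Gamma/2$. Let $q$ be the largest integer with $\gamma4^{-q}>\eta$. Then $q\ge\log_4(\Gamma/(8\eta))$, and we may assume $q\ge1$. We maintain a box, initially $X$.

Given a point $x$, choose a longest side $[\alpha,\beta]$ of the box. Let $j$ be its coordinate and $\ell$ its length. If $x_j\le(\alpha+\beta)/2$, return the constraint $\gamma(\beta-\ell/4-y_j)\le0$ on the variable $y$. Otherwise return $\gamma(y_j-\alpha-\ell/4)\le0$. Intersect the box with this constraint, which reduces the chosen side to a quarter of its length.

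For the first $dq$ points, the violation is at least $\gamma\ell/4\ge\gamma4^{-q}>\eta$. If the method makes fewer than $dq$ searches, treat its output as one more point. The returned constraints then form a feasible problem for which the output is not $\eta$-feasible. For this problem, $\mathcal G$ is bounded by $\Gamma$ and lies in a space of dimension at most $d$.

For (2), fix a smooth function $\chi$ supported in $(0,1)^p$, with $0\le\chi\le1$ and $\chi=1$ at the centre. Let $K$ bound its partial derivatives of orders $0,\dots,r$, and put $c_0=1/(4K)$. Let $q$ be the largest integer with $c_0\Gamma q^{-r}>2\eta$. If $c$ is small enough, then $q\ge2$ and $q\ge\frac12(c_0\Gamma/(2\eta))^{1/r}$.

Divide $\Omega=[0,1]^p$ into $n=q^p$ equal cubes, and let $\chi_j$ be the copy of $\chi$ rescaled to the $j$-th cube. Take $X=[-1,1]^n$. For $\xi\in\{-1,1\}^n$, put

$$g_\xi(x,s)=c_0\Gamma q^{-r}\sum_{j=1}^n\chi_j(s)(1-\xi_jx_j)-\eta.$$

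These problems belong to the class, and $x=\xi$ is a Slater point. An $\eta$-feasible point satisfies $\xi_jx_j>0$ for all $j$, so it determines $\xi$.

A most violated index at $x$ is the centre of a cube $j$ that maximizes $-\xi_jx_j$. The answer to the search is determined by $x$ and the pair $(j,\xi_j)$. This pair can be found as follows. List all pairs $(j,\sigma)$ with $\sigma=\pm1$ in decreasing order of $-\sigma x_j$, breaking ties by a fixed rule. Then examine them in turn until $\sigma=\xi_j$.

Consider a deterministic method that makes at most $T$ searches. The first time a coordinate $j$ is examined during the run, record the bit $1$ if $\sigma=\xi_j$, and the bit $0$ otherwise. At most $n$ bits are recorded, and each search records at most one $1$. The record, padded with zeros to length $n$, determines the whole run. The method therefore has at most $\sum_{i\le T}\binom ni$ different outputs, and it succeeds for at most that many $\xi$.

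Averaging over the random choices of a randomized method gives $\sum_{i\le T}\binom ni\ge2^{n-1}$. Hence $T\ge(n-1)/2\ge q^p/4$, which proves (2). $\square$

Apart from the term $\Lambda$, Theorem 3.3 (5) is thus optimal up to a constant depending on $p$ and $r$. Theorem 3.3 (3) is optimal for deterministic methods, up to an absolute constant, whenever $\Gamma/\eta\ge\max\{d,16\}$.

## 5 Sparse Beamforming Design Problem

In [7, Section 4], a sparse beamformer is designed by solving a sequence of problems in which more and more filter coefficients are fixed at zero. Without the perturbation, these problems have the form

$$\begin{cases}\min & z_1+z_2\\ \ \text{s.t.} & \pm\big(w^{\mathsf T}d_l(s)-G_l(s)\big)\le z_l\quad\text{for all }s\in\Omega,\ l=1,2,\\ & w_j=0\quad\text{for all }j\in\mathcal C.\end{cases}\tag{5.1}$$

The index $s\in\Omega\subset\mathbb R^p$ consists of the coordinates of a source position and a frequency $\nu$. The desired response has continuous real and imaginary parts $G_1$ and $G_2$. The entries of $d_1$ and $d_2$ are the real and imaginary parts of

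$$\frac1{\varrho_i}\exp\Big(-2\pi\mathrm i\,\nu\Big(\frac{\varrho_i}{c}+\frac t{f_s}\Big)\Big),\qquad t=0,\dots,L-1.$$

Here $\varrho_i$ is the distance from the source to microphone $i$, $c$ is the speed of sound, $f_s$ is the sampling rate, and $L$ is the filter length. We take

$$X=\{(w,z_1,z_2):\|w\|_1\le R,\ 0\le z_1,z_2\le R,\ w_j=0\text{ for all }j\in\mathcal C\}.$$

**Corollary 5.1.** *Suppose that $\Omega$ is compact, that $0<\varrho_-\le\varrho_i\le\varrho_+$ on $\Omega$ for every microphone, and that* (5.1) *has a feasible point in $X$. With $\delta=\eta$ and $U_0=2R+2\eta$, the algorithm (APEA) applied to* (5.1) *on $X$ makes at most*

$$C\ln^{p+1}(2+R/\eta)$$

*searches. The constant $C$ depends only on $\Omega$, $\varrho_\pm$, $c$ and an upper bound for the filter duration $L/f_s$. It does not depend on the number of microphones, the desired response or the zero pattern $\mathcal C$.*

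*Proof.* Each $\varrho_i^2$ is a quadratic polynomial in the position. There is a complex neighbourhood of $\Omega$, of radius $\tau$ depending only on $\varrho_\pm$, on which it is bounded and has real part at least $\varrho_-^2/2$. Its principal square root is holomorphic there and bounded away from zero. The entries of $d_1$ and $d_2$ are cosines and sines divided by $\varrho_i$. They therefore extend holomorphically, with a bound that depends only on the listed data.

The index set of (5.1) consists of four copies of $\Omega$, and the functions $G_l$ cancel in $\mathcal G$. On each copy, the hypothesis of Theorem 3.3 (4) holds with $\Gamma=CR$. A chain splits into four chains, one on each copy. The proof of that part bounds their lengths when $\eta\le\Gamma$, and they are empty when $\eta>\Gamma$. Since $\Lambda\le\ln(2+2R/\eta)$, Theorem 3.1 gives the result. $\square$

The examples of [7] have $p=2$, so each thinning step needs $O(\ln^3(2+R/\eta))$ searches.

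## 6 Conclusions

We have given a perturbation exchange algorithm whose perturbation is built from the retained constraints. For feasible problems with continuous convex data on compact sets, it converges without strict convexity, differentiability or a Slater point. Its iteration bounds depend on the regularity of the constraints in the index and not on the number of variables. They are optimal for constraints of finite smoothness and, in the range stated in Section 4, for constraint families of finite dimension.

The results count searches and assume exact solutions of the finite programs. These programs contain logarithmic terms and may cost more than those of [7], and we have not tested the method numerically. It remains open whether the exponent $p+1$ in the analytic case can be lowered.

## References

[1] D.S. Atkinson and P.M. Vaidya, A cutting plane algorithm for convex programming that uses analytic centers, *Math. Program.* 69 (1995) 1–43.

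[2] G. Bigi and R. Tomassini, Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization, arXiv:2611.03920, 2026.

[3] J.W. Blankenship and J.E. Falk, Infinitely constrained optimization problems, *J. Optim. Theory Appl.* 19 (1976) 261–281.

[4] G. Braun, C. Guzmán and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Trans. Inform. Theory* 63 (2017) 4709–4724.

[5] Yu.A. Brudnyi and M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.* 7 (1973) 345–356.

[6] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687, 2026.

[7] M.J. Gao, K.F.C. Yiu and S.Y. Wu, A perturbation exchange algorithm for convex semi-infinite programming with applications in sparse beamformer design, *Pac. J. Optim.* 14 (2018) 15–30.

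[8] E. Gladin, Dimension-adaptive accuracy certificates for convex optimization, arXiv:2610.11448, 2026.

[9] P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centres, in *Nonlinear Programming*, J. Abadie (ed.), North-Holland, Amsterdam, 1967.

[10] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] T. Okuno, S. Hayashi and M. Fukushima, A regularized explicit exchange method for semi-infinite programs with an infinite number of conic constraints, *SIAM J. Optim.* 22 (2012) 1009–1028.

[12] A. Oustry and M. Cerulli, Convex semi-infinite programming algorithms with inexact separation oracles, *Optim. Lett.* 19 (2025) 437–462.

[13] R.T. Rockafellar, A dual approach to solving nonlinear programming problems by unconstrained optimization, *Math. Program.* 5 (1973) 354–373.

[14] D. Russo and B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, in *Advances in Neural Information Processing Systems* 26, 2013.

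[15] T. Seidel and K.-H. Küfer, An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence, arXiv:1910.13798, 2019.

[16] G. Still, Discretization in semi-infinite programming: the rate of convergence, *Math. Program.* 91 (2001) 53–69.

[17] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Program.* 73 (1996) 291–341.

[18] L.P. Zhang, S.Y. Wu and M.A. López, A new exchange method for convex semi-infinite programming, *SIAM J. Optim.* 20 (2010) 2959–2977.
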